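\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Bounded Storage Capacity of Large Tree Committee--Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By counting internal representations at a sequence of resolutions, we prove
that the tree committee machine with $K$ sign units, real weights and no
thresholds has a storage capacity $1/18\le\alpha_c\le 40$ on unbiased random
binary examples, for every $K$. The asymptotic law
$\alpha_c\simeq\frac{16}{\pi}\sqrt{\ln K}$, obtained by Monasson and Zecchina
with the replica method, is therefore false.
\end{abstract}

\maketitle

\section{Introduction}

Starting from the partition of weight space into internal representations
used by Monasson and Zecchina \cite{mz,mzprl}, we examine how many random
examples can be stored by a committee machine with $N$ weights and $K$ non
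overlapping receptive fields. The main result of ref.~\cite{mz} is that the
critical number of examples per weight behaves as
\begin{equation}
\alpha_c\simeq\frac{16}{\pi}\sqrt{\ln K}
\label{claim}
\end{equation}
when $N\to\infty$ and then $K\to\infty$. Our aim was to find a simple proof
of this law. No proof can exist, because the law is false. What we give
instead is an elementary disproof, together with the correct order of
magnitude. For sign units without thresholds, and for independent unbiased
binary inputs and outputs, we show that
\begin{equation}
\frac1{18}\le\alpha_c\le 40\qquad\text{for every }K .
\label{main}
\end{equation}
Thus the upper bound contained in (\ref{claim}) holds in a much stronger form,
while the lower bound fails, whatever positive constant replaces $16/\pi$. We
do not determine the value of $\alpha_c$, and we do not discuss the results of
ref.~\cite{mz} on generalization.

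The divergence of the capacity has been expected for a long time. Gardner's
method \cite{gard} gives a growth as $\sqrt K$ within the replica symmetric
(RS) Ansatz \cite{bhs}, and one step of symmetry breaking is studied in
refs.~\cite{bhs,kwon}. The $\sqrt{\ln K}$ law is still quoted as a feature that
separates sign units from smoother ones \cite{zp}. On the rigorous side, the
closest work is that of Mitchison and Durbin \cite{mit}, who obtained
$\alpha_c=O(\ln K)$ by counting internal representations. For Gaussian inputs,
Stojnic \cite{stojnic} lowered their bounds by random duality, reaching $3.43$,
$4.03$ and $4.39$ for $K=3,5,7$. These earlier bounds are much better than ours
at moderate $K$, but we know of none that has been shown to be uniform in $K$.

Our upper bound adds one observation to the counting of ref.~\cite{mit}: two
internal representations which differ in a small fraction of their entries
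produce nearly the same fields on the output unit. Counting at a fixed finite
resolution is then sufficient, and the entropy at such a resolution contains no
$\ln K$. The tools are classical. The passage between resolutions is chaining
\cite{dud67}, and the estimate at each resolution is Dudley's sampling argument
\cite{dud78}. Both are carried out in full below. A related mechanism makes
margin bounds for voting classifiers independent of the number of voters
\cite{margin}. The only results quoted in the disproof are the
Schl\"afli--Cover count of cells and Hoeffding's inequality.

For the lower bound, the hidden units are trained one after the other, each
favouring the examples that are lagging behind. Staged rules of this kind go
back to Kim and Roche \cite{kim} for the binary perceptron, and their relation
to stochastic control is developed in ref.~\cite{hss}. Here the control is
provided by a Doob transform \cite{doob} of the simple random walk.

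We proceed in the following order. Sec.~{\bf II} defines the model and the
coarse--grained representations. Sec.~{\bf III} contains two probability
estimates, which are combined in Sec.~{\bf IV} to give $\alpha_c\le40$. This
completes the disproof of (\ref{claim}). Sec.~{\bf V} and Sec.~{\bf VI} are
needed only for the bound $\alpha_c\ge1/18$.

\section{The Coarse--Grained Internal Representations Approach}

The machine has $K$ hidden units, each with $n=N/K$ inputs and a weight vector
$J_\ell$ on the unit sphere of $\mathbb R^n$. We take $K$ odd and return to
even $K$ at the end of Sec.~{\bf IV}. The training set consists of $P$ patterns
$\xi^\mu=(\xi^\mu_1,\dots,\xi^\mu_K)$, with $\xi_\ell^\mu\in\{\pm1\}^n$, and of
$P$ outputs $\sigma^\mu=\pm1$. All these signs are independent and unbiased.
Gardner's volume $V_G$ is the measure of the set of weights satisfying
\begin{equation}
\sigma^\mu\sum_{\ell=1}^K\sign(J_\ell\cdot\xi_\ell^\mu)>0,
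\qquad \mu=1,\dots,P .
\label{store}
\end{equation}
It is positive exactly when (\ref{store}) has a solution for which no field
$J_\ell\cdot\xi^\mu_\ell$ vanishes. The normalization of the weights plays no
role in this condition. We define $\alpha_c$ as the supremum of the $\alpha$
such that $\Pr(V_G>0)\to1$ when $N\to\infty$ with $P=\lfloor\alpha N\rfloor$
and $K$ fixed. Our bounds apply equally to the infimum of the $\alpha$ such
that $\Pr(V_G>0)\to0$. Replacing $\xi^\mu$ by $\sigma^\mu\xi^\mu$, we set all
outputs to $+1$.

The responses available to unit $\ell$ form the set
\begin{equation}
T_\ell=\Big\{\big(\sign(J\cdot\xi_\ell^\mu)\big)_{\mu\le P}\ :\
J\in\mathbb R^n,\ J\cdot\xi^\mu_\ell\ne0\text{ for all }\mu\Big\}
\subset\{\pm1\}^P ,
\end{equation}
and an internal representation is an array
$\tau=\{\tau_\ell^\mu\}\in{\cal C}=T_1\times\dots\times T_K$.

The law of the patterns is unchanged if each block $\xi_\ell^\mu$ is multiplied
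by an independent unbiased sign $\epsilon_\ell^\mu$. We may therefore study the
training set $\{\epsilon_\ell^\mu\xi_\ell^\mu\}$, whose internal
representations are the arrays $\{\epsilon_\ell^\mu\tau_\ell^\mu\}$ with
$\tau\in{\cal C}$. {\em Until the end of Sec.~{\bf IV} the $\xi_\ell^\mu$, and
hence ${\cal C}$, are fixed, and only the $\epsilon_\ell^\mu$ are random.} All
estimates will be uniform in the $\xi_\ell^\mu$.

To any real $K\times P$ array $u$ we associate output fields and a cost,
\begin{equation}
h^\mu(u)=\frac1{\sqrt K}\sum_{\ell=1}^K\epsilon_\ell^\mu u_\ell^\mu ,
\qquad
U(u)=\sum_{\mu=1}^P\max\big(0,-h^\mu(u)\big).
\end{equation}
If $V_G>0$, then $U(\tau)=0$ for some $\tau\in{\cal C}$. Moreover, since the
fields are linear in $u$,
\begin{equation}
U(u+u')\le U(u)+U(u') .
\label{sub}
\end{equation}

Any $k\ge n$ hyperplanes through the origin of $\mathbb R^n$, in general
position or not, cut out at most
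\begin{equation}
2\sum_{i=0}^{n-1}\binom{k-1}{i}\le\sum_{i=0}^n\binom ki
\le\Big(\frac{ek}{n}\Big)^n
\label{cover}
\end{equation}
open cells \cite{cover}. With $k=P=\alpha N$ this gives
$|{\cal C}|\le(e\alpha K)^N$, which is the origin of the logarithm in
ref.~\cite{mit}. We shall use (\ref{cover}) with ratios $k/n$ that do not
depend on $K$.

For $j=1,2,\dots$ put $\delta_j=40\,j\,10^{-8j}$. Choose a maximal subset
$T_{\ell,j}\subset T_\ell$ whose elements are at mutual Hamming distances
larger than $\delta_jP$. By maximality, every element of $T_\ell$ lies within
distance $\delta_jP$ of $T_{\ell,j}$.

This subset has at most $M=e^{20jn}$ elements. Otherwise, keep
$\lfloor M\rfloor+1$ of them and draw $k=10^{8j}n$ indices $\mu$ uniformly,
with replacement. Two given elements agree on all these indices with
probability at most $e^{-\delta_jk}=M^{-2}$, and there are fewer than $M^2$
pairs. For some draw, therefore, all the kept elements are distinguished. The
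corresponding $k$ hyperplanes cut out more than $M$ cells. This contradicts
(\ref{cover}), because $e\,10^{8j}<e^{20j}$.

We call ${\cal C}_j=T_{1,j}\times\dots\times T_{K,j}$ the set of
representations at resolution $j$. Choosing a nearest point in each factor
defines a map $\pi_j:{\cal C}\to{\cal C}_j$, independent of the signs
$\epsilon_\ell^\mu$. We have obtained
\begin{equation}
|{\cal C}_j|\le e^{20jN},\qquad
\pi_j\tau\text{ and }\tau\text{ differ in at most }\delta_jKP\text{ entries}.
\label{net}
\end{equation}
Note that ${\cal C}_j={\cal C}$ as soon as $\delta_jP<1$.

\section{Analysis of the Cost of a Fixed Array}

Consider first a fixed array $\tau$ with entries $\pm1$. The variables
$\sqrt K\,h^\mu(\tau)$ are independent, and each is a sum of $K$ unbiased
signs. Such a sum is odd, is positive with probability $1/2$, and takes any
given value with probability at most
$2^{-K}\binom{K}{(K-1)/2}\le1/\sqrt K$. Hence
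\begin{equation}
\E\,e^{-20\max(0,-h^\mu(\tau))}
\le\frac12+\frac1{\sqrt K}\sum_{s=1,3,5,\dots}e^{-20s/\sqrt K}
=\frac12+\frac1{2\sqrt K\sinh(20/\sqrt K)}\le\frac{21}{40}.
\end{equation}
Markov's inequality for $e^{-20U(\tau)}$ shows that a small cost is unlikely:
\begin{equation}
\Pr\Big(U(\tau)\le\frac P{399}\Big)
\le\Big(\frac{21}{40}\,e^{20/399}\Big)^P\le e^{-0.594P}.
\label{coarse}
\end{equation}

Consider next a fixed array $u$ with at most $\delta KP$ non zero entries, all
equal to $\pm2$. Its cost is the maximum of $-\sum_{\mu\in A}h^\mu(u)$ over the
$2^P$ subsets $A$ of $\{1,\dots,P\}$. Each of these sums is a linear
combination of the $\epsilon_\ell^\mu$ whose squared coefficients add up to at
most $4\delta P$. Hoeffding's inequality \cite{hoeff} states that
$\Pr(\sum_ic_i\epsilon_i>x)\le\exp[-x^2/(2\sum_ic_i^2)]$ for independent
unbiased signs and $x>0$. Therefore, for all $\eta>0$,
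\begin{equation}
\Pr\big(U(u)>\eta P\big)\le2^P\exp\Big(-\frac{\eta^2P}{8\delta}\Big).
\label{link}
\end{equation}
The number of hidden units has dropped out of both (\ref{coarse}) and
(\ref{link}).

\section{Analysis of the Region $\alpha\ge40$}

Let $P\ge40N$, so that $|{\cal C}_j|\le e^{jP/2}$ by (\ref{net}). We consider
two properties of the signs $\epsilon_\ell^\mu$:
\begin{enumerate}
\item[(a)] $U(\tau)>P/399$ for all $\tau\in{\cal C}_1$;
\item[(b)] $U(\pi_j\tau-\tau)\le400^{-j}P$ for all $j\ge1$ and all
$\tau\in{\cal C}_{j+1}$.
\end{enumerate}
By (\ref{coarse}), property (a) fails with probability at most $e^{-0.094P}$.
By (\ref{net}) and (\ref{link}), property (b) fails at a given $j$ with
probability at most
\begin{equation}
\exp\Big[P\Big(\frac{j+1}2+\ln2-\frac{625^j}{320\,j}\Big)\Big]\le e^{-jP/4},
\end{equation}
where we used $(j+1)/2+\ln2\le1.7j$ and $625^j/(320j)\ge1.95j$. Since $P\ge40$,
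the sum of all these probabilities is at most $2e^{-P/11}$.

Suppose that (a) and (b) hold, and take any $\tau\in{\cal C}$. Choose $m$ with
${\cal C}_m={\cal C}$, put $\tau^{(m)}=\tau$, and define
$\tau^{(j)}=\pi_j\tau^{(j+1)}\in{\cal C}_j$ for $j=m-1,\dots,1$. Then
(\ref{sub}) gives
\begin{equation}
U(\tau)\ge U(\tau^{(1)})-\sum_{j=1}^{m-1}U\big(\tau^{(j)}-\tau^{(j+1)}\big)
>\frac P{399}-P\sum_{j=1}^\infty400^{-j}=0 .
\end{equation}
No internal representation has zero cost, so $V_G=0$. Averaging over the
$\xi_\ell^\mu$, we conclude that, for every odd $K$ and every $n\ge1$,
\begin{equation}
\Pr(V_G>0)\le2e^{-P/11}\qquad\text{whenever }P\ge40N .
\label{upper}
\end{equation}
In particular $\alpha_c\le40$, and (\ref{claim}) is false.

The same bound holds for even $K$. Resolving ties in favour of $+1$ amounts to
adding a hidden unit of constant output. Once the outputs have been absorbed in
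the patterns, this unit is described by $T_{K+1}=\{(1,\dots,1)\}$ and by the
independent signs $\epsilon_{K+1}^\mu=\sigma^\mu$. It leaves $|{\cal C}_j|$
unchanged, and the proof applies with $K+1$ units. Counting ties as errors can
only decrease $V_G$. The proof also covers Gaussian inputs, since it uses only
the invariance of the patterns under the signs $\epsilon_\ell^\mu$.

\section{Analysis of a Single Hidden Unit}

To bound $\alpha_c$ from below, we first ask how much bias one unit can give to
its votes. Let independent uniform patterns $\xi^\mu\in\{\pm1\}^n$ be divided
in advance into a fixed number of groups $G_s$, with $|G_s|/n\to\gamma_s>0$ as
$n\to\infty$. Let $\beta_s\in(0,1]$ be fixed numbers such that
\begin{equation}
\sum_s\gamma_s\beta_s^2<\frac49 .
\label{budget}
\end{equation}
We show that, with probability tending to one, some $J$ has no vanishing field
and satisfies
\begin{equation}
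\#\{\mu\in G_s:\ J\cdot\xi^\mu>0\}\ge\frac{1+\beta_s}2\,|G_s|
\qquad\text{for all }s .
\label{votes}
\end{equation}

Call a group, and its patterns, {\em hard} if $\beta_s>2/3$ and {\em soft}
otherwise. Put $a=\sum_{\rm hard}\gamma_s$ and
$b=\sum_{\rm soft}\gamma_s\beta_s^2$. Condition (\ref{budget}) implies
$b<\frac49(1-a)$, and in particular $a<1$.

A subspace of dimension $i$ projects injectively on some set of $i$
coordinates, so it contains at most $2^i$ points of $\{\pm1\}^n$ \cite{odl}.
The $an+o(n)$ hard patterns are thus linearly independent, except with
probability at most $2^{-(1-a)n+o(n)}$. We fix linearly independent hard
patterns, and a vector $w$ such that $w\cdot\xi^\mu=1$ on all of them. If there
is no soft group, $J=w$ solves the problem.

Otherwise, let $\Pi$ be the orthogonal projector on the subspace orthogonal to
the hard patterns, of rank $d=(1-a)n+o(n)$. Writing $\beta^\rho=\beta_s$ for
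$\rho\in G_s$, we form the projected Hebb vector
\begin{equation}
v=\sum_{\rho\ {\rm soft}}\beta^\rho\,\Pi\xi^\rho .
\end{equation}
Take two distinct soft patterns $\mu,\nu$ and set $y^\mu=\Pi\xi^\mu$,
$y^\nu=\Pi\xi^\nu$. Both squared norms have mean $d$ and variance
$2\sum_{i\ne i'}\Pi_{ii'}^2\le2d$, while $y^\mu\cdot y^\nu$ has mean $0$ and
variance $d$. Up to a term tending to zero in probability, we thus have
\begin{equation}
\frac{v\cdot\xi^\mu}n=(1-a)\beta^\mu+Z^\mu,\qquad
Z^\mu=\frac1n\sum_{\substack{\rho\ {\rm soft}\\ \rho\ne\mu,\nu}}\ \sum_{i=1}^n
\beta^\rho y_i^\mu\xi_i^\rho ,
\end{equation}
and likewise for $\nu$. Given $\xi^\mu$ and $\xi^\nu$, the pair $(Z^\mu,Z^\nu)$
is a sum of independent centred vectors of norm at most $\sqrt{2/n}$. Its
covariance matrix tends in probability to $b(1-a)$ times the identity. By
Lindeberg's central limit theorem, $Z^\mu$ and $Z^\nu$ converge jointly to
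independent centred Gaussians of variance $b(1-a)$.

Let $H(x)$ be the probability that a standard Gaussian exceeds $x$, and put
$\kappa=\sqrt{(1-a)/b}>3/2$. In a soft group $G_s$ the events $v\cdot\xi^\mu>0$
are exchangeable. We have just seen that their probability tends to
$1-H(\kappa\beta_s)$ and that their pair covariance tends to zero. By
Chebyshev's inequality, the fraction of positive fields in $G_s$ tends in
probability to $1-H(\kappa\beta_s)$. The function $1-2H$ is increasing and
concave on $[0,\infty)$ and vanishes at $0$. Since $3\beta_s/2\le1$ and
$1-2H(1)>0.68$,
\begin{equation}
1-2H(\kappa\beta_s)\ge\tfrac32\beta_s\,\big(1-2H(1)\big)>\beta_s .
\end{equation}
So, with probability tending to one, $v$ satisfies (\ref{votes}) in all soft
groups. It is orthogonal to the hard patterns. For small $\lambda>0$, the
vector $v+\lambda w$ keeps all the positive fields of $v$ and is positive on
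every hard pattern. A further small perturbation removes any vanishing field
and gives the required $J$.

\section{Analysis of the Region $\alpha<1/18$}

We now choose the biases so that, after $K$ votes, every pattern has a positive
total. Here $K$ may have either parity. Let $X_t$ be the simple random walk
started at $0$, and define for $0\le t\le K$
\begin{equation}
g_t(s)=\E\big[\max(0,s+X_{K-t})^2\big],\qquad
p_t(s)=\frac2K\,\Pr(X_t=s)\,g_t(s).
\end{equation}
We have $g_0(0)=K/2$ and $2g_t(s)=g_{t+1}(s+1)+g_{t+1}(s-1)$. It follows that
$p_t$ is the law at time $t$ of the walk which starts at $0$ and steps from $s$
to $s\pm1$ with probabilities
\begin{equation}
\frac{g_{t+1}(s\pm1)}{2g_t(s)}=\frac{1\pm\beta_t(s)}2 .
\end{equation}
This defines $\beta_t(s)$ whenever $t<K$ and $p_t(s)>0$. It lies in $(0,1]$,
because $g_{t+1}$ is non decreasing, and strictly increasing where it is
positive. The final law $p_K$ is supported on $s>0$.

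Write $x^2=g_{t+1}(s+1)$ and $y^2=g_{t+1}(s-1)$ with $x,y\ge0$. The triangle
inequality in $L^2$ gives $|x-y|\le2$, whence
\begin{equation}
g_t(s)\beta_t(s)^2=\frac{(x^2-y^2)^2}{2(x^2+y^2)}\le(x-y)^2\le4,
\qquad
\sum_sp_t(s)\beta_t(s)^2\le\frac8K .
\label{energy}
\end{equation}

Fix $K$ and $0<\alpha<1/18$, and let $n\to\infty$ with
$P=\lfloor\alpha Kn\rfloor$. We train the units in order and give each pattern
an integer score, initially $0$. After $t$ units we maintain three properties:
\begin{enumerate}
\item[(i)] the score of a pattern is at most the sum of the votes it has
received;
\item[(ii)] the scores depend only on the inputs of the first $t$ units;
\item[(iii)] all scores lie in the support of $p_t$, and the group $G_s$ of
patterns with score $s$ has a non random size $Pp_t(s)+O(1)$.
\end{enumerate}

By (ii), the inputs of unit $t+1$ are independent of the groups. We apply
Sec.~{\bf V} with $\gamma_s=\alpha Kp_t(s)$ and $\beta_s=\beta_t(s)$. Condition
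(\ref{budget}) holds, since (\ref{energy}) gives
$\sum_s\gamma_s\beta_s^2\le8\alpha<4/9$. With probability tending to one, we
obtain weights $J_{t+1}$ which vote $+1$ on at least
$\lceil(1+\beta_s)|G_s|/2\rceil$ patterns of each group. We raise by one the
scores of exactly that many of these patterns, and lower by one all other
scores in the group.

Properties (i) and (ii) are preserved, and the new group sizes are
$Pp_{t+1}(s)+O(1)$. A raised score stays in the support, since $\beta_s>0$. If
$p_{t+1}(s-1)=0$, then $\beta_s=1$ and no score in $G_s$ is lowered. Hence
(iii) is preserved too.

As $K$ is fixed, all $K$ steps succeed with probability tending to one. The
final scores are positive, so (i) gives (\ref{store}). Thus, for every $K$,
\begin{equation}
\lim_{N\to\infty}\Pr(V_G>0)=1\qquad\text{whenever }\alpha<\frac1{18}.
\end{equation}
Together with (\ref{upper}), this proves (\ref{main}).

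\section{Conclusion}

We have shown that the storage capacity per weight of the tree committee
machine with sign units, on unbiased random examples, lies between two positive
constants for all $K$. Fine distinctions between internal representations,
which produce the $\ln K$ in the usual count, change the output fields too
little to make the capacity diverge. The argument rests on the additivity of
the votes through (\ref{sub}). It does not apply to the parity machine, whose
output is reversed by a single hidden unit.

In ref.~\cite{mz}, the law (\ref{claim}) is read off from the zero of the RS
entropy of internal representations, $\ln K-\pi^2\alpha^2/256+O(\ln\alpha)$.
For large $K$ this expression is positive throughout
$40\le\alpha\le\sqrt{\ln K}$, where by (\ref{upper}) there is typically no
admissible representation at all. A likely explanation, on which our proofs do
not depend, can be seen in the stability analysis of that paper. A product of
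eigenvalues which should be smaller than $1/K^2$ is found to exceed it by
$\sqrt2/(\pi^3K)$. The difference tends to zero, which was interpreted as
marginal stability, but the ratio of the two terms diverges.

Our constants were chosen to keep the proofs short. The right hand side of
(\ref{claim}) passes $40$ only near $K=6\times10^{26}$, so (\ref{upper}) says
nothing about its numerical accuracy at practical sizes. Whether $\alpha_c$
converges as $K\to\infty$, and to which value, is left open.

\end{document}
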